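\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\A}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\pa}{\partial}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{Limits of the density power divergence test for parameter change\\ in nearly unstable Poisson autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density power divergence test for parameter change of Kang and Song (2019) is reported to keep its size near the boundary of stationarity and to lose little efficiency. We study how far these properties extend in the first-order linear Poisson autoregression with intercept $w>1/2$ and slope $b\to1$, where $n(1-b)\to\infty$. For a tuning parameter $0<\A\le1$ and $w<(1+\A)/2$, $w\ne(2+\A)/4$, the Brownian bridge limit holds if $n(1-b)^{2w}\to\infty$ and fails if $n(1-b)^{2w}\to0$. In the second case the null limit is a Bessel functional with a heavier tail and, if $w<(2+\A)/4$, the estimator is inconsistent although the data contain no outliers. We also prove an efficiency bound for a class of Bregman divergences with monotone weights. If a count $x$ has influence $O(x^q)$, $q<1$, the lower limit of the efficiency at $w=1/2$, $b\to1$, is zero for $q\le1/2$ and at most $(2q-1)/q^2$ otherwise. This bound is attained. A change of the dominating measure restores consistency, the Brownian bridge limit and positive efficiency.
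\end{abstract}

\section{Introduction}

Poisson autoregressive (AR) models (Ferland {\it et al.} (2006), Fokianos {\it et al.} (2009)) are a standard description of dependent counts. Since likelihood methods for these models react strongly to outliers, many authors have turned to the density power (DP) divergence of Basu {\it et al.} (1998). Kang and Lee (2014) studied the minimum DP divergence estimator (MDPDE). Kang and Song (2019) built a test for parameter change from its estimating function, extending the score test of Kang and Song (2017). Related tests appear in Song and Kang (2019), Kim and Lee (2020) and Song (2021).

Kang and Song (2019) recommend their test on three grounds: it is robust, it loses little power for a small tuning parameter $\A$, and its size is stable when the parameter is near the boundary of stationarity. Their theorem concerns a fixed parameter, and the last two properties rest on simulations. Here we ask how far these properties can be pushed. We consider the model with conditional mean $w+bX_{t-1}$, where $w>1/2$, $b\to1$ and $n(1-b)\to\infty$, and we take $0<\A\le1$.

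The score test keeps its Brownian bridge limit throughout this range, and so does the DP divergence test if $w>(1+\A)/2$. For smaller $w$, other than $(2+\A)/4$, the DP divergence test has a threshold of its own: the limit holds if $n(1-b)^{2w}\to\infty$ and fails if $n(1-b)^{2w}\to0$. We identify the limit beyond the threshold and show that the test over-rejects at small levels. If in addition $w<(2+\A)/4$, the MDPDE of $w$ converges to a random variable which, before truncation to the parameter space, is symmetric about $(2+\A)/4$ whatever the true value. On both sides of the threshold there are changes that the score test detects with probability tending to one and that leave the limit of the DP divergence statistic unaltered.

The loss of efficiency is shared by a large class of Bregman divergences. Within this class we find the best efficiency, at $w=1/2$ and $b\to1$, that is compatible with a given growth of the influence function. For bounded influence it is zero. On the other hand, the DP divergence with respect to a variance-stabilizing dominating measure has bounded influence and is free of these defects.

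Several lines of work are close to ours. In linear autoregressions, least squares keeps its stationary limit theory whenever $n(1-b)\to\infty$ (Giraitis and Phillips (2006)). For counts, Wei and Winnicki (1990) and Lu (2026) studied least squares type estimation of the intercept at the unit root, where $2w=1$ separates recurrence from transience. Barreto-Souza and Chan (2021) derived the diffusion limit of our model for $1-b$ of order $1/n$, and Anne {\it et al.} (2026) developed near-unit-root theory for affine processes. On the side of robustness, Bolin and Wallin (2023) showed that many proper scoring rules weight observations according to their scale, and discussed how this interacts with robustness. That scale dependence is the source of the effects found here. Roy {\it et al.} (2026) optimized the variance of minimum divergence estimators under a breakdown constraint. We are not aware of earlier results on minimum divergence estimators or tests for nearly unstable counts.

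Section 2 introduces the setting and treats the estimator. Section 3 gives the null distribution and the power of the test, and Section 4 gives the efficiency bound. Section 5 contains concluding remarks. Proofs are collected in the Appendix.

\section{MDPDE for nearly unstable Poisson AR models}

We observe $X_0,\dots,X_n$ from the model
\begin{equation}\label{model}
X_t|\mathcal F_{t-1}\sim Poisson(\la_t),\qquad \la_t=\la_t(\theta)=w+bX_{t-1},\qquad\theta=(w,b).
\end{equation}
Write $p_\la$ for the Poisson probability function and $E_\la$ for expectation under it. For $0<\A\le1$ and a positive function $\mu$, let
\begin{equation}\label{loss}
l(\la,x)=\frac1{1+\A}\sum_{y=0}^\infty\mu(y)^\A p_\la(y)^{1+\A}-\frac1\A\{\mu(x)p_\la(x)\}^\A,\qquad \psi=-\pa_\la l .
\end{equation}
This is the DP divergence loss for densities with respect to the measure with masses $1/\mu(y)$. The choice $\mu\equiv1$ gives the loss of Kang and Song (2019), up to a constant factor, and the MDPDE $\hat\theta_{\A,n}=(\hat w_{\A,n},\hat b_{\A,n})$ is any minimizer of $\sum_{t=1}^nl(\la_t(\theta),X_t)$ over $\Theta$. The choice $\mu(y)=\sqrt{1+y}$ is suggested by the classical square root transformation. We call the resulting loss and estimator {\it stabilized}. The MLE corresponds to $\psi(\la,x)=x/\la-1$.

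Sections 2 and 3 use the following assumptions on the true parameter $(w,b)$.
\begin{enumerate}
\item[\bf A1.] $w>1/2$ is fixed and $b=1-\ep$, where $0<\ep=\ep_n\to0$ and $N:=n\ep\to\infty$. For each $n$, $X_0$ has the stationary distribution.
\item[\bf A2.] $\Theta=[w_L,w_U]\times[b_L,b_U]$ with $0<w_L<w<w_U$ and $0<b_L<1<b_U$.
\end{enumerate}
Define
\[
m=n\ep^{2w},\qquad \kappa=\frac{2w-1}{\A},\qquad \rho=\frac{(1+2\A)^{3/4}}{(1+\A)^{3/2}}<1 .
\]
The expected number of zeros in the sample is of order $m$, and $\rho^2$ is the efficiency of the MDPDE of a normal mean. We distinguish three cases.
\begin{enumerate}
\item[\bf C1.] Either $\kappa>1$, or $\kappa\in(0,1)\setminus\{1/2\}$ and $m\to\infty$.
\item[\bf C2.] $1/2<\kappa<1$ and $m\to0$.
\item[\bf C3.] $0<\kappa<1/2$ and $m\to0$.
\end{enumerate}

The limits in the last two cases involve a Bessel process. Let $W$ and $W'$ be independent standard Brownian motions, put $\tilde W=\rho W+\sqrt{1-\rho^2}\,W'$, and let $R\ge0$ be the unique strong solution of
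\begin{equation}\label{besq}
d(R_u^2)=2(1-\kappa)\,du+2R_u\,dW_u,\qquad R_0=0 .
\end{equation}
We use the following known facts (Revuz and Yor (1999, Chapter XI), Donati-Martin {\it et al.} (2008)). There is a continuous nondecreasing process $L$, the local time, such that $L_0=0$ and $R^{2\kappa}-L$ is a martingale. It grows only at zeros of $R$, and its inverse is a stable subordinator of index $\kappa$. Hence there is a.s.\ a unique $\tau\in(0,\infty)$ with $L_\tau=1$, and $R_\tau=0$. If $\kappa<1/2$, then $\Phi_u:=\int_0^uR_s^{-1}ds$ is finite and $R=W+(1/2-\kappa)\Phi$.

\begin{theorem}\label{thm1}
Suppose that {\bf A1} and {\bf A2} hold and that the parameter does not change. The MLE and the stabilized estimator of $w$ have error $O_P(N^{-1/2})$. The estimator $\hat w_{\A,n}$ is consistent in cases {\bf C1} and {\bf C2}. In case {\bf C3}, $\hat w_{\A,n}\dto w^*$, where $w^*$ is the point of $[w_L,w_U]$ nearest to
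\begin{equation}\label{wstar}
\frac{2+\A}4-\frac{\A\sqrt{1-\rho^2}}{2\rho}\,\frac{W'_\tau}{\Phi_\tau}.
\end{equation}
In particular, $P(w^*=w)=0$.
\end{theorem}

\begin{remark}\label{rm1}
The failure is not caused by allowing $b_U>1$. The proofs show that in {\bf C3}, $(1-\hat b_{\A,n})/\ep=(\hat w_{\A,n}-\A/4)/(w-\A/4)+o_P(1)$. In all other cases of Theorem \ref{thm1} the corresponding ratio tends to one. So if $w_L>\A/4$, Theorems \ref{thm1}--\ref{thm3} remain true when $\Theta$ is cut down to its stationary part with slope at most $1-1/n$.
\end{remark}

\section{DP divergence based test near the boundary}

We test the hypothesis $H_0$ that $\theta$ is constant over the sample. Put $g_t=\ep X_{t-1}$ and $z_t=(1,g_t)^T$. A parameter $(w',b')$ has local coordinates $h=(w'-w,(b'-b)/\ep)^T$ and conditional mean $\la_t+h^Tz_t$. For an estimator with coordinates $\hat h$, let $\hat\psi_t=\psi(\la_t+\hat h^Tz_t,X_t)$ and consider
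\begin{equation}\label{stat}
\max_{1\le k\le n}\hat S_k^T\hat K^{-1}\hat S_k,\qquad \hat S_k=\sum_{t\le k}\hat\psi_tz_t,\qquad\hat K=\sum_{t\le n}\hat\psi_t^2z_tz_t^T .
\end{equation}
The factor $\ep$ in $z_t$ cancels from this statistic. For $\mu\equiv1$ it is the statistic $T_n^\A$ of Kang and Song (2019), with the variance estimator that they suggest. We write $\bar T_n^\A$ for the stabilized version and $T_n$ for the score version, each computed with its own estimator.

Let $j(\la)=E_\la\{\psi(\la,X)(X-\la)\}/\la$ and $v(\la)=E_\la\psi(\la,X)^2$. With $\psi_t=\psi(\la_t,X_t)$ and $j_t=j(\la_t)$, put
\[
S_k=\sum_{t\le k}\psi_tz_t,\qquad J_k=\sum_{t\le k}j_tz_tz_t^T,\qquad K_k=\sum_{t\le k}v(\la_t)z_tz_t^T .
\]
Lemma \ref{Lm4} shows that $\hat S_k$ is close to $S_k-J_k\hat h$. A Brownian bridge arises if $J_k$ and $K_k$ grow linearly in $k$. For $\mu\equiv1$, however, $v(\la)\asymp\la^{-1-\A}$ and $j(\la)\asymp\la^{-1-\A/2}$, while $P(\la_t\le x)$ is of order $(\ep x)^{2w}$ in the lower tail. So the lowest counts dominate $K_{k,11}$ when $\kappa<1$, and they dominate $J_{k,11}$ when $\kappa<1/2$. If $m\to0$, these counts come from a few excursions and linear growth is lost.

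Let $T^o=\sup_{0\le s\le1}\|B_2^o(s)\|^2$, where $B_2^o$ is a two-dimensional standard Brownian bridge. Let $B^o$ be a one-dimensional standard Brownian bridge independent of $(W,W')$.

\begin{theorem}\label{thm2}
Suppose that {\bf A1}, {\bf A2} and $H_0$ hold.
\begin{enumerate}
\item[(i)] $T_n\dto T^o$ and $\bar T_n^\A\dto T^o$. In case {\bf C1}, also $T_n^\A\dto T^o$.
\item[(ii)] In case {\bf C2},
\[
T_n^\A\dto T^*:=\sup_{0\le u\le\tau}\Big\{\frac1\tau(\tilde W_u-L_u\tilde W_\tau)^2+B^o(L_u)^2\Big\}.
\]
\item[(iii)] In case {\bf C3}, with $\sigma^2(x)=1-\rho^2+\rho^2\{(x-\A/4)/(w-\A/4)\}^2$,
\[
T_n^\A\dto T^*:=\sup_{0\le u\le\tau}\Big\{\frac1\tau\Big(\tilde W_u+\frac{2\rho}\A(w^*-w)\Phi_u\Big)^2+\sigma^2(w^*)B^o(L_u)^2\Big\}.
\]
\item[(iv)] In (ii) and (iii), $P(T^*>x)/P(T^o>x)\to\infty$ as $x\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (iv), the ratio of the limiting size to the nominal level is unbounded as the level decreases. In case {\bf C3} the proof gives
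\begin{equation}\label{size}
P(T^*>x)\ge e^{-2x/\sigma_1^2}-e^{-8x/\sigma_1^2},\qquad \sigma_1^2=\sigma^2\big(\min\{w_U,(2+\A)/4\}\big)>1 .
\end{equation}
The 5\% point of $T^o$ is $2.51$ (Kiefer (1959)). For $\A=1$, $w=0.51$ and $w_U\ge3/4$, the limiting size of the 5\% test therefore exceeds 15\%.
\end{remark}

We turn to power. Under the alternative $H_1(c)$, the parameter moves after time $[n/2]$ from $(w,b)$ to
\[
\Big(w+\frac{c\,(w-\A/4)}{\sqrt N},\ b-\frac{c\,\ep}{\sqrt N}\Big).
\]

\begin{theorem}\label{thm3}
Suppose that {\bf A1}, {\bf A2} and one of {\bf C1}--{\bf C3} hold, with $\kappa<1$. For every fixed $c$, $T_n^\A$ has the same limiting distribution under $H_1(c)$ as under $H_0$. Moreover, there is a sequence $c_n\to\infty$ such that this remains true under $H_1(c_n)$, while $T_n$ and $\bar T_n^\A$ tend to infinity in probability.
\end{theorem}

Since case {\bf C1} is included, this loss of power occurs however slowly $b$ approaches one.

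\section{Efficiency bound for Bregman divergences}

One may hope to avoid these defects by replacing the power function with another convex function $\varphi$. The Bregman divergence between probability functions generated by $\varphi$ leads to
\begin{equation}\label{breg}
\psi(\la,x)=\omega(p_\la(x))\Big(\frac x\la-1\Big)-E_\la\Big\{\omega(p_\la(X))\Big(\frac X\la-1\Big)\Big\},\qquad\omega(u)=u\varphi''(u).
\end{equation}
We consider weights that satisfy the following condition.
\begin{enumerate}
\item[\bf A3.] $\omega:(0,1]\to(0,\infty)$ is nondecreasing and $\omega(u)/u$ is nonincreasing.
\end{enumerate}
Every positive nondecreasing concave weight qualifies. Examples are $\omega=1$ for the MLE, $\omega=u^\A$ for the MDPDE, and $\omega=1-e^{-u/\beta}$ for the divergence of Purkayastha and Basu (2020).

For a fixed parameter with $0<b<1$, put $I=E(z_tz_t^T/\la_t)$, $J=E(j_tz_tz_t^T)$ and $K=E\{v(\la_t)z_tz_t^T\}$ under the stationary law. Let $\eff(w,b)$ be the smallest eigenvalue of $I^{-1}JK^{-1}J$. It is the efficiency of the sandwich covariance $J^{-1}KJ^{-1}$, relative to the MLE, for the least favorable linear combination of the parameters. By influence we mean the dependence of $\psi$ on the current count $x$.

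\begin{theorem}\label{thm4}
\begin{enumerate}
\item[(i)] Suppose that {\bf A3} holds and that (\ref{breg}) satisfies $\psi(1,x)=O(x^q)$ as $x\to\infty$, where $0\le q<1$. Then
\[
\liminf_{b\uparrow1}\eff(1/2,b)\le\begin{cases}0,&q\le1/2,\\ (2q-1)/q^2,&q>1/2.\end{cases}
\]
\item[(ii)] For $1/2<q<1$, the weight $\omega(u)=\{\log(e/u)\}^{q-1}$ satisfies the conditions of (i), and $\eff(1/2,b)\to(2q-1)/q^2$ as $b\uparrow1$.
\item[(iii)] For the stabilized loss and any $w_L>0$, $\psi$ is bounded on $\{\la\ge w_L\}$, and $\eff(w,b)$ is bounded away from zero over $w\ge w_L$, $0<b<1$. For each $w\ge1/2$, $\eff(w,b)\to\rho^2$ as $b\uparrow1$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i) with $q=0$, the worst-case efficiency of the MDPDE over the stationary region is zero for every $0<\A\le1$. In comparison, the limit $\rho^2$ in (iii) is $0.99$ for $\A=0.1$ and $0.92$ for $\A=0.3$.
\end{remark}

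\section{Conclusion}

In model (\ref{model}) with $1/2<w<(1+\A)/2$, $w\ne(2+\A)/4$, the usual null theory of the DP divergence test extends toward the boundary until $1-b$ is of order $n^{-1/(2w)}$, and no further. That of the score test extends until $1-b$ is of order $1/n$. No Bregman divergence satisfying {\bf A3} combines bounded influence with positive worst-case efficiency. The stabilized loss does, and its test is valid throughout {\bf A1}.

We have not treated the test when $w\le1/2$, when $\kappa\in\{1/2,1\}$, or when $\kappa<1$ and $m$ has a finite positive limit. All results concern uncontaminated data from the first-order model. Contaminated data and models with feedback in $\la_t$ remain to be studied.

\section{Appendix}

We write $\nu=2w$, $e_t=X_t-\la_t$, $\chi_t=1+\ep\la_t$ and $E_{t-1}=E(\cdot|\mathcal F_{t-1})$. Generic positive constants $c,C$ do not depend on $n$ or $t$. Sums without limits run over $t\le n$, and statements involving $k$ hold uniformly in $k\le n$. We put $a=\A$ for $\mu\equiv1$ and $a=0$ for the stabilized loss. We use without comment that a martingale with predictable variation $O_P(x^2)$ has maximum $O_P(x)$, by Lenglart's inequality.

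\begin{lemma}\label{Lm1}
Let $\la,\la'\ge w_L$, with $\la'/\la$ in a fixed compact subset of $(0,\infty)$. For all $x$ and $i=0,\dots,3$,
\begin{gather}
|\pa_\la^il(\la,x)|\le C\la^{-(i+a)/2},\label{der}\\
d(\la,\la'):=E_\la\{l(\la',X)-l(\la,X)\}\ge c\la^{-1-a/2}\min\{(\la'-\la)^2,\la\}.\label{div}
\end{gather}
The functions $j$ and $v$ are positive and continuous, and $j=E_\la\pa_\la^2l$. As $\la\to\infty$, $j(\la)=c_j\la^{-1-a/2}\{1+O(\la^{-1/2})\}$ and $v(\la)\sim c_v\la^{-1-a}$, where $c_j^2/c_v=\rho^2$.
\end{lemma}

\begin{proof}
Let $\zeta=(x-\la)/\sqrt\la$ and $f=(\mu p_\la)^\A$. Use $p_\la(x)=p_{\la e^s}(x)\exp\{\la(e^s-1)-sx\}$ with $s=\pm\la^{-1/2}$, together with $\max_xp_\la(x)\le\la^{-1/2}$. This gives $p_\la(x)\le C\la^{-1/2}e^{-|\zeta|}$, and hence $f(x)\le C\la^{-a/2}e^{-\A|\zeta|/2}$. Since $|\pa_\la^i\log p_\la(x)|\le C\la^{-i/2}(1+|\zeta|)$ for $i\ge1$, (\ref{der}) follows.

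We have $\psi=\la^{-1/2}\{f\zeta-E_\la(f\zeta)\}$, so $\la j=E_\la(f\zeta^2)$ and $\la v=\mathrm{Var}_\la(f\zeta)$. Differentiating $E_\la\psi=0$ gives $j=E_\la\pa_\la^2l$. With $\phi$ the standard normal density, Stirling's formula gives
\begin{equation}\label{stir}
p_\la(x)=\la^{-1/2}\phi(\zeta)\{1+O((1+|\zeta|^3)\la^{-1/2})\},\qquad|\zeta|\le\la^{1/6}.
\end{equation}
Riemann sums of mesh $\la^{-1/2}$ then yield the expansions, with $c_j=\int\zeta^2\phi^{1+\A}$ and $c_v=\int\zeta^2\phi^{1+2\A}$.

Finally, $d=E_\la\{f\,\beta(p_{\la'}/p_\la)\}$, where $\beta(y)=\int_1^ys^{\A-1}(s-1)ds\ge c\min(\log^2y,1)$. The function $\log(p_{\la'}/p_\la)$ is affine in $x$, with slope at least $c|\la'-\la|/\la$ in modulus. Pair each of the first $\lceil\sqrt\la\rceil$ integers $x\ge\la$ with $x+\lceil\sqrt\la\rceil$. At one point of each pair, $|\log(p_{\la'}/p_\la)|\ge c|\la'-\la|/\sqrt\la$. At all these points, $p_\la f\ge c\la^{-(1+a)/2}$. This proves (\ref{div}).
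\end{proof}

The next lemma shows that $\lo:=\max\{1,m^{-1/(\nu-1)}\}$ bounds the order of the lowest level visited. Under {\bf A1}, $\ep\lo\to0$ and $m_1:=\max(m,1)=N(\ep\lo)^{\nu-1}$. Let $G$ be a gamma variable with shape $\nu$ and rate $2$.

\begin{lemma}\label{Lm2}
(a) Let $w\ge1/2$ and $\ep\to0$. Uniformly in $0\le q\le1$,
\begin{equation}\label{pgf}
\Pi(q):=E(1-q)^{X_t}=\{1+q/(2\ep)\}^{-\nu}e^{O(q)} .
\end{equation}
Moreover $g_t\dto G$, $P(X_t=0)\asymp\ep^\nu$, $P(\la_t\le x)\le C(\ep x)^\nu$, and each moment of $\chi_t$ is bounded.

Under {\bf A1}, the following also hold.

(b) If $\gamma<\nu$, then $E\sum\la_t^{-\gamma}\le Cn\ep^\gamma$. If $\gamma>\nu$, then $E\sum\la_t^{-\gamma}1\{\la_t\ge x\}\le Cmx^{\nu-\gamma}$. Also, $\lo/\min_{t\le n+1}\la_t=O_P(1)$.

(c) Let $f\ge0$ be continuous on $[w,\infty)$ with $f(\la)\sim\la^{-\gamma}$. If $\gamma<\nu$ and $F\ge0$ is a.e.\ continuous and bounded by a polynomial, then
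\[
\frac1{n\ep^\gamma}\sum_{t\le k}f(\la_t)F(g_t)=\frac kn\,E\{G^{-\gamma}F(G)\}+o_P(1).
\]
If $\gamma>\nu$, $f>0$ and $m\to\infty$, every subsequence has a further subsequence along which $m^{-1}\sum_{t\le k}f(\la_t)=c_f\,k/n+o_P(1)$ for a constant $c_f>0$.
\end{lemma}

\begin{proof}
(a) Put $q_0=q$ and $q_{i+1}=1-e^{-bq_i}$. Iterated conditioning gives
\[
E\{(1-q)^{X_t}|X_0\}=\exp\Big(-w\sum_{i<t}q_i\Big)(1-q_t)^{X_0},
\]
so $\Pi(q)=\exp(-w\sum_{i\ge0}q_i)$. Since $q_i-q_{i+1}=q_i(\ep+q_i/2)\{1+O(q_i)\}$ and $q_{i+1}\ge cq_i$,
\[
\log\frac{2\ep+q_i}{2\ep+q_{i+1}}=\frac{q_i}2+O(q_i^2).
\]
Summing, and using $q_i^2\le3(q_i-q_{i+1})$, gives (\ref{pgf}). The next three claims follow by taking $q=1-e^{-u\ep}$, $q=1$ and, for $x\ge w$, $q=1/(4x)$. All moments are finite (Ferland {\it et al.} (2006)), and stationarity gives $E\la_t^i\le b^iE\la_t^i+CE\la_t^{i-1}$. The last claim follows by induction.

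(b) The two moment bounds follow from (a) by integration. Let $w\le x\le n$. We have $E(\la_{t+i}|\la_t)\le\la_t+wi$. So after the first time that $\la_t<x$, each of the next $\lceil x\rceil$ values is below $Cx$ with probability at least $1/2$. Hence
\[
P\Big(\min_{t\le n+1}\la_t<x\Big)\le Cnx^{-1}P(\la_t\le Cx)\le Cmx^{\nu-1}.
\]
Take $x=\delta\lo$ with $\delta<w$. The probability is zero if $x<w$, and is at most $C\delta^{\nu-1}$ otherwise.

(c) The conditional expectation in (a) is at most $\Pi(q)/\Pi(q_t)$. Therefore
\[
\frac{\mathrm{Cov}\{(1-q)^{X_0},(1-q)^{X_t}\}}{\Pi(q)^2}\le\frac1{\Pi(q_t)}-1\le C\{q_t/\ep+(q_t/\ep)^\nu\}.
\]
We have $q_t\le qb^t$, and $q_t\le2/t$ because $1/q_{i+1}\ge1/q_i+1/2$. Also $\sum_tq_t=O(\log(1/\ep))$ by (a). So the sum over $t$ of the bound is $O(1/\ep)$ if $q=O(\ep)$, and $O(\ep^{-\nu})$ for any $q$. Thus $\sum_{t\le ns}(1-q)^{X_{t-1}}/\{n\Pi(q)\}$ has variance $O(1/N)$ in the first case and $O(1/m)$ in the second.

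By the continuity theorem for Laplace transforms, $n^{-1}\sum_{t\le ns}\delta_{g_t}$ converges weakly in probability to $s$ times the law of $G$. By (a), the expected contribution of the terms with $g_t\notin[\delta,1/\delta]$ is uniformly small as $\delta\to0$. This gives the first claim for $k=[ns]$.

For the second claim, choose a subsequence along which $\ep^{-\nu}P(X_t=x)\to\pi(x)$ for every $x$. Then $\pi(0)>0$. Convergence of the generating functions gives $m^{-1}\sum_{t\le ns}1\{X_{t-1}=x\}\to s\pi(x)$ in probability, and (b) controls large $x$. Thus $c_f=\sum_xf(w+x)\pi(x)$. Uniformity in $k$ follows from monotonicity in both cases.
\end{proof}

The limits in our theorems do not depend on $c_f$, so we pass to such a subsequence whenever it is needed.

\begin{lemma}\label{Lm3}
For fixed $\gamma>-1$, $\gamma\ne0$,
\[
\la_{t+1}^{-\gamma}-\la_t^{-\gamma}=-\gamma\la_t^{-1-\gamma}\Big(e_t+w-\frac{1+\gamma}2-\ep\la_t+\xi_t\Big),
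\]
where $|E_{t-1}\xi_t|\le C(\la_t^{-1/2}+\ep^2\la_t)$ and $E_{t-1}\xi_t^4\le C(1+\ep^2\la_t)^4$.
\end{lemma}

\begin{proof}
The increment $\Delta=\la_{t+1}-\la_t=w-\ep\la_t+be_t$ has conditional $L^i$ norm $O(\sqrt{\la_t}+\ep\la_t)$ for each $i$. Also $E_{t-1}\Delta^2/\la_t=1+O(\la_t^{-1}+\ep^2\la_t)$. By Taylor's theorem,
\[
\xi_t=-\ep e_t-\frac{1+\gamma}2\Big(\frac{\Delta^2}{\la_t}-1\Big)+\text{remainder}.
\]
The remainder is $O(|\Delta|^3/\la_t^2)$ on $\{X_t\ge\la_t/2\}$. On the complement, which has conditional probability at most $e^{-c\la_t}$, it is bounded by a multiple of a fixed power of $\la_t$.
\end{proof}

From now until the proof of Theorem \ref{thm3} we assume {\bf A1}, {\bf A2} and $H_0$. In Lemma \ref{Lm4}, either the loss is stabilized, or $\mu\equiv1$ and one of {\bf C1}--{\bf C3} holds. Define the scales
\[
A_2=N\ep^{a/2},\quad A_1=A_2+m_1\lo^{-a/2},\quad D_2^2=N\ep^a,\quad D_1^2=D_2^2+m_1\lo^{-a},\quad r=D_1/A_1 .
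\]
Then $A_1/A_2=1+(\ep\lo)^{\nu-1-a/2}$ and $D_1^2/D_2^2=1+(\ep\lo)^{\nu-1-a}$. A factor $g_t=\ep(\la_t-w)/b$ lowers the exponent $\gamma$ in Lemma \ref{Lm2} by one, and $a\le1<\nu$. So the first part of Lemma \ref{Lm2}(c) applies to all entries of $J_k$ and $K_k$ other than the $(1,1)$ entries. By Lemma \ref{Lm2}(b), for each fixed $p\ge0$ and $i=1,2$,
\begin{equation}\label{sums}
\sum\la_t^{-1-a/2}z_{t,i}\chi_t^p=O_P(A_i),\qquad\sum\la_t^{-1-a}z_{t,i}\chi_t^p=O_P(D_i^2).
\end{equation}
The Cauchy--Schwarz inequality gives $A_1^2\le(N+m_1)D_1^2$, and clearly $D_1^2\le A_1$. Hence
\begin{equation}\label{rate}
\frac1{2N}\le r^2\le\min\Big\{\frac1{A_2},\ \frac1N+\frac1{m_1}\Big(1-\frac{A_2}{A_1}\Big)^2\Big\}.
\end{equation}
Thus $r\to0$, except in {\bf C3}, where $r\to1$ and $\lo\to\infty$. In all cases $r^2/\lo\to0$ and $r^2N\ep\to0$.

\begin{lemma}\label{Lm4}
We have $\hat h=O_P(r)$, and $\hat S_{n,2}=0$ with probability tending to one. For $i,i'\in\{1,2\}$,
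\[
\hat S_{k,i}=(S_k-J_k\hat h)_i+o_P(D_i),\qquad\hat K_{ii'}=K_{n,ii'}+o_P(D_iD_{i'}),
\]
and the Lyapunov condition $\sum E_{t-1}(\psi_tz_{t,i})^4=o_P(D_i^4)$ holds.
\end{lemma}

\begin{proof}
{\it Step 1: localization.} On $\Theta$ we have $\la_t+h^Tz_t\asymp\la_t$, so Lemma \ref{Lm1} applies. Up to a term free of $h$, the objective function is $H(h)+M(h)$. Here $H(h)=\sum d(\la_t,\la_t+h^Tz_t)$, and $M(h)$ is the sum of the conditionally centered losses.

On a rectangle of fixed size, $\sup F^2\le C\int(F^2+F_1^2+F_2^2+F_{12}^2)$, where subscripts denote derivatives. Apply this in the variables $(h_1,\sqrt\ep h_2)$. Each differentiation multiplies the bound (\ref{der}) by at most $C\chi_t$. By Lemma \ref{Lm2}(b) we may insert the predictable indicators $1\{\la_t\ge\delta\lo\}$ at an arbitrarily small cost in probability. Orthogonality of martingale differences and Lemma \ref{Lm2}(b) then give
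\begin{equation}\label{field}
\sup_{|h_2|\le\ep^{-1/2}}|\pa M/\pa h_i|=O_P(D_i),\qquad\sup_\Theta|M|=O_P\big((n\ep^{a-1/2})^{1/2}\big)=o_P(A_2/\ep).
\end{equation}
For the second bound we covered $\Theta$ by $O(\ep^{-1/2})$ rectangles.

Next, for $y=h_2g_t$ and $\la=\la_t$,
\[
d(\la,\la+h_1+y)-d(\la,\la+h_1)\ge\la^{-1-a/2}\{c\min(y^2,\la)-C\min(|y|,1)\}.
\]
For $|y|\le2w_U$ this follows from $|\pa_{\la'}d|\le C\la^{-1-a/2}|\la'-\la|$. For larger $|y|$ it follows from this bound and (\ref{div}). A positive fraction of the $g_t$ lie in $[1,2]$, and $\sum\la_t^{-1-a/2}\le C\sum\la_t^{-1}=O_P(N)$. So, with probability tending to one and uniformly on $\Theta$,
\[
H(h)-H(h_1,0)\ge cA_2\min(h_2^2,1/\ep)-O_P(1)\min(A_2|h_2|,N).
\]
Now compare the objective function at $\hat h$ and at $(\hat h_1,0)$. Since $N=o(A_2/\ep)$, the second bound in (\ref{field}) excludes $|\hat h_2|>\ep^{-1/2}$. The first then gives $\hat h_2=O_P(1)$. In particular the estimated slope is interior, and $\hat S_{n,2}=0$.

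{\it Step 2: expansion.} With $\Delta_t=\hat h^Tz_t$, Taylor's theorem gives
\[
\hat\psi_t=\psi_t-j_t\Delta_t+\{\pa_\la\psi(\la_t,X_t)+j_t\}\Delta_t+O(\la_t^{-(3+a)/2}\Delta_t^2).
\]
The terms in braces are martingale differences bounded by $C\la_t^{-1-a/2}$. By (\ref{sums}), Lemma \ref{Lm2}(b) and $g_t\le C\ep\la_t$, the two coordinates of $\hat S_k-S_k+J_k\hat h$ are
\begin{equation}\label{rem}
O_P\big(\lo^{-1/2}(D_1\|\hat h\|+A_1\|\hat h\|^2)\big)\quad\text{and}\quad O_P\big(\ep^{1/2}(D_2\|\hat h\|+A_2\|\hat h\|^2)\big).
\end{equation}
Since $J_{n,22}/A_2$ has a positive limit, $\hat S_{n,2}=0$ implies $\|\hat h\|=O_P(N^{-1/2}+|\hat h_1|)$.

In {\bf C3}, Step 1 already gives $\hat h=O_P(r)$. In the other cases let $\tilde J=\sum j_tz_tz_t^T1\{g_t\le1\}$. By Lemma \ref{Lm2}(c), $(\tilde J_{11}-\tilde J_{12}^2/\tilde J_{22})/A_1$ has a positive limit. Indeed, if $\nu>1+a/2$, then $\tilde J/A_1$ has a positive definite limit. If $\nu<1+a/2$ and $m\to\infty$, then $\tilde J_{11}/A_1$ has a positive limit and $\tilde J_{12}^2/\tilde J_{22}=O_P(A_2)=o_P(A_1)$. By (\ref{div}) and $\hat h=O_P(1)$, we have $\hat h^T\tilde J\hat h\le O_P(1)H(\hat h)$. Also $H(\hat h)\le M(0)-M(\hat h)=O_P(D_1\|\hat h\|)$ by (\ref{field}). With (\ref{rate}) this gives $\hat h_1^2=O_P(r(r+|\hat h_1|))$, and so $\hat h=O_P(r)$.

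The bounds (\ref{rem}) now become $O_P(D_1r\lo^{-1/2})$ and $O_P(D_2(\ep^{1/2}+r^2(N\ep)^{1/2}))$, which are negligible.

{\it Step 3: variances.} By (\ref{der}), the Lyapunov sums are $O_P(\lo^{-1-a}D_1^2)$ for $i=1$ and $O_P(D_2^4/n)$ for $i=2$. Moreover
\[
\lo^{-1-a}/D_1^2=(m_1\lo)^{-1}(1-D_2^2/D_1^2)\to0 .
\]
This proves the Lyapunov condition, and hence $\sum\psi_t^2z_{t,i}z_{t,i'}=K_{n,ii'}+o_P(D_iD_{i'})$. Finally, $\sum(\hat\psi_t-\psi_t)^2z_{t,i}^2$ is $O_P(r^2D_1^2/\lo)$ for $i=1$ and $O_P(\ep D_2^2)$ for $i=2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Let $U_k=\sum_{t\le k}j_tg_te_t$, and let $V_k$ be the vector with components
\[
S_{k,2}/D_2,\qquad U_k/D_2,\qquad N^{-1/2}\sum_{t\le k}z_te_t/\la_t .
\]
The Lyapunov condition for the last two follows from $E_{t-1}e_t^4\le C\la_t^2$ and Lemma \ref{Lm2}(b). By Lemma \ref{Lm2}(c) and the martingale functional central limit theorem, $V_{[ns]}$ converges to a Brownian motion. Its first two components have variances $c_v$ and $c_j^2$ and covariance $c_j^2$, all multiplied by $EG^{1-a}$. The last block has covariance matrix $I_G=E\{G^{-1}(1,G)^T(1,G)\}$.

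\begin{lemma}\label{Lm5}
Let $\mu\equiv1$ and $\kappa<1$, assume one of {\bf C1}--{\bf C3}, and put $w_\A=w-\A/4$.

(a) With $Q_k=S_{k,2}+(\hat h_1/w_\A)U_k$, we have $\hat S_{k,2}=Q_k-(k/n)Q_n+o_P(D_2)$.

(b) If $\eta_t$ are martingale differences with $E_{t-1}\eta_t^2\le C\la_t^{-1-\A}/D_1^2$, then $\sum\|E_{t-1}\{\eta_t(V_t-V_{t-1})\}\|=o_P(1)$.
\end{lemma}

\begin{proof}
(a) We have $\la_{t+1}=w+b\la_t+be_t$. Summation by parts and Doob's inequality give $\max_{t\le n+1}\ep\la_t=O_P(\sqrt N)$, so $\ep\max_t\la_t^{1-\A/2}=o_P(D_2)$. Summing Lemma \ref{Lm3} with $\gamma=\A/2-1$ and using Lemma \ref{Lm2}(b), we get
\[
\ep\sum_{t\le k}\la_t^{-\A/2}(e_t+w_\A-\ep\la_t)=o_P(D_2)+O_P(\sqrt\ep A_2).
\]
Now $j_tg_t=c_j\ep\la_t^{-\A/2}\{1+O(\la_t^{-1/2}+\ep)\}$ and $\ep\la_t=g_t+O(\ep\chi_t)$. So $U_k+w_\A J_{k,21}-J_{k,22}$ obeys the same bound. After multiplication by $\hat h_1$ it is $o_P(D_2)$, because $r^2N\ep\to0$. By Lemma \ref{Lm4},
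\[
\hat S_{k,2}=Q_k-J_{k,22}(\hat h_2+\hat h_1/w_\A)+o_P(D_2).
\]
At $k=n$ this gives $\hat h_2+\hat h_1/w_\A=O_P(N^{-1/2})$, which is the relation used in Remark \ref{rm1}. The claim follows since $J_{k,22}/J_{n,22}=k/n+o_P(1)$.

(b) Split the sum at $g_t=\delta$ and use the Cauchy--Schwarz inequality. Over $\{g_t>\delta\}$, the conditional variances of $\eta_t$ add up to $O_P(D_2^2/D_1^2)=o_P(1)$. Over $\{g_t\le\delta\}$, those of $V_t-V_{t-1}$ add up to a quantity whose limit vanishes as $\delta\to0$.
\end{proof}

The next lemma is a discrete counterpart of the classical fact that a power of a Bessel process is a time-changed Bessel process (Revuz and Yor (1999, Chapter XI)). Its main point is that the original time becomes local time.

\begin{lemma}\label{Lm6}
Let $\mu\equiv1$ and assume {\bf C2} or {\bf C3}. On a suitable probability space there are random times $0=u_0<\dots<u_n$ and constants $D\asymp D_1$ such that $\max_t(u_t-u_{t-1})=o_P(1)$, $u_n=\tau+o_P(1)$ and
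\[
L_{u_k}=\frac kn+o_P(1),\qquad\frac{S_{k,1}}D=-\tilde W_{u_k}+o_P(1),\qquad\frac{K_{n,11}}{D^2}=\tau+o_P(1).
\]
In {\bf C3}, also $J_{k,11}/D=(2\rho/\A)\Phi_{u_k}+o_P(1)$. Jointly, $V_{[ns]}$ converges to a Brownian motion independent of $(W,W')$.
\end{lemma}

\begin{proof}
{\it Step 1: change of time.} Let $x_n=\{(\nu-1)E(G^{1-\nu})\,m\}^{-1/(\nu-1)}\asymp\lo$ and $D=(2/\A)\sqrt{c_v}\,x_n^{-\A/2}$. Define
\[
Y_t=\Big(\frac{x_n}{\la_t}\Big)^\A,\qquad\Delta u_t=u_t-u_{t-1}=\frac{\A^2Y_t}{4\la_t},\qquad\eta_t=-\frac{\A\sqrt{Y_t}\,e_t}{2\la_t},\qquad\tilde\eta_t=-\frac{\psi_t}D .
\]
By Lemma \ref{Lm2}, $Y_1=o_P(1)$, $\max Y_t=O_P(1)$, $u_n=O_P(1)$ and $\max\Delta u_t=O_P(1/\lo)$. Also
\[
\ep\sum Y_t=O_P\big((\ep\lo)^{\A(1-\kappa)}\big)=o_P(1).
\]
Since $\min\la_t\to\infty$ in probability, Lemma \ref{Lm1} shows that $\eta_t$ and $\tilde\eta_t$ have conditional variances $\Delta u_t$ and covariance $\rho\Delta u_t$, up to uniform factors $1+o_P(1)$. Their conditional fourth moments are $O(\Delta u_t^2)$. Lemma \ref{Lm3} with $\gamma=\A$ gives
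\begin{equation}\label{euler}
Y_{t+1}-Y_t=2(1-\kappa)\Delta u_t+2\sqrt{Y_t}\,\eta_t+\xi_t',\qquad\xi'_t=\A\ep Y_t-(4/\A)\Delta u_t\,\xi_t .
\end{equation}
The bounds above imply $\sum\{|E_{t-1}\xi'_t|+E_{t-1}(\xi_t'^2+\xi_t'^4)\}=o_P(1)$.

Consider the process equal to $(Y_{k+1},\sum_{t\le k}\eta_t,\sum_{t\le k}\tilde\eta_t)$ on $[u_k,u_{k+1})$. After $u_n$, continue it as a solution of the equations for $(R^2,W,\tilde W)$, driven by new independent noise. Its jumps are negligible. Its drift and predictable covariation agree up to $o_P(1)$ with those of the martingale problem for $(R^2,W,\tilde W)$, which is well posed and has continuous coefficients. By the diffusion approximation theorem (Ethier and Kurtz (1986, Theorem 7.4.1)), it converges weakly to $(R^2,W,\tilde W)$. To obtain the moment bound on the jumps required there, start the continuation early if the predictable error and fourth-moment sums are about to exceed a level that tends to zero slowly. This has probability tending to zero.

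For step functions $f_1,f_2$ with bounded support, apply the martingale central limit theorem to
\[
\sum\{(\eta_t,\tilde\eta_t)f_1(u_t)+f_2(t/n)^T(V_t-V_{t-1})\},
\]
completed by the continuation. The times $u_t$ are predictable, and the cross terms vanish by Lemma \ref{Lm5}(b). So the limit of $V$ is independent of $(W,\tilde W)$. We now use a Skorokhod representation.

{\it Step 2: local time.} Apply Lemma \ref{Lm3} with $\gamma=\nu-1=\A\kappa$, for which $w-(1+\gamma)/2=0$. The compensator of $Y^\kappa$ is then
\[
(\nu-1)\ep\sum_{t\le k}Y_t^\kappa=\frac1{nEG^{1-\nu}}\sum_{t\le k}(\ep\la_t)^{1-\nu}=\frac kn+o_P(1),
\]
plus a process of total variation $O_P(\lo^{-1/2}+\ep)$. Fix $\delta>0$. By (\ref{euler}) and Taylor's theorem, the compensator of $(Y+\delta)^\kappa$ is
\[
P_k^\delta=\sum_{t\le k}F_\delta(Y_t)\Delta u_t,\qquad F_\delta(y)=2\kappa(1-\kappa)\delta(y+\delta)^{\kappa-2}\ge0,
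\]
plus a process of total variation $o_P(1)$.

Thus $\Gamma_t=(Y_t+\delta)^\kappa-Y_t^\kappa$ takes values in $[0,\delta^\kappa]$ and has compensator $P^\delta-P$. Here $P_k=k/n+o_P(1)$, and the total variation of $P$ satisfies $|P|_n=1+o_P(1)$. Let $M^\delta$ be the martingale part of $\Gamma$. Sum the identity $(\Delta\Gamma)^2=\Delta(\Gamma^2)-2\Gamma\Delta\Gamma$ up to a stopping time $T\le n$. Since $P^\delta$ is nondecreasing,
\[
E(M^\delta_T)^2\le\delta^{2\kappa}+2\delta^\kappa E|P|_T .
\]
By Lenglart's inequality, $\max_k|P_k^\delta-k/n|\to0$ in probability as $n\to\infty$ and then $\delta\to0$.

The same argument, with It\^o's formula, shows that $\int_0^uF_\delta(R_s^2)ds\to L_u$ locally uniformly in probability as $\delta\to0$. For fixed $\delta$, Step 1 gives $P_k^\delta=\int_0^{u_k}F_\delta(R_s^2)ds+o_P(1)$. Hence $L_{u_k}=k/n+o_P(1)$. Since $L$ equals one only at $\tau$, we get $u_n\to\tau$. The claims on $S_{k,1}$ and $K_{n,11}$ follow.

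{\it Step 3: case {\bf C3}.} Here $J_{k,11}/D=\{2\rho/\A+o_P(1)\}\sum_{t\le k}Y_t^{-1/2}\Delta u_t$. If $Y_t$ is replaced by $\max(Y_t,\delta)$, the sum is $\int_0^{u_k}\max(R_s^2,\delta)^{-1/2}ds+o_P(1)$. By Lemma \ref{Lm2}(b), the terms with $Y_t\le\delta$ have total expectation $O(\delta^{1/2-\kappa})$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
{\it The MLE.} The score process divided by $\sqrt N$ is the last block of $V$. The Hessian up to time $k$ is $\sum_{t\le k}X_tz_tz_t^T/(\la_t+h^Tz_t)^2$, and $|h^Tz_t|\le C\|h\|\la_t$. By Lemma \ref{Lm2}, it equals $N\{(k/n)I_G+o_P(1)\}$ uniformly over any shrinking neighborhood of $h=0$. Convexity gives $\hat h=O_P(N^{-1/2})$, and then $\hat S_k=S_k-(k/n)S_n+o_P(\sqrt N)$. Also $\sum(\hat\psi_t-\psi_t)^2\|z_t\|^2=O_P(1)$, so $\hat K/N\to I_G$. Hence $T_n\dto T^o$.

{\it The stabilized loss and case {\bf C1}.} Here, and also in {\bf C2}, $r\to0$. For the stabilized loss $r\sim N^{-1/2}$. So Lemma \ref{Lm4} gives the claims on the estimators, and $\hat S_n=0$ with probability tending to one. By Lemma \ref{Lm2}(c), the first row of $J_k-(k/n)J_n$ is $o_P(A_1)$. Therefore
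\begin{equation}\label{bridge}
\hat S_{k,i}=S_{k,i}-\frac knS_{n,i}+o_P(D_i)
\end{equation}
for $i=1$. For $i=2$, (\ref{bridge}) follows in the same way if $\nu>1+a$, since then $rA_2\sim D_2$. Otherwise it follows from Lemma \ref{Lm5}(a).

Outside {\bf C2}, Lemma \ref{Lm2}(c) gives $K_{k,ii'}/(D_iD_{i'})=(k/n)\Sigma_{ii'}+o_P(1)$ with $\Sigma$ positive definite. If $\nu>1+a$, then $\Sigma=c_vE\{G^{-1-a}(1,G)^T(1,G)\}$. Otherwise $\Sigma$ is diagonal, because $K_{n,12}=O_P(D_2^2)$ and $D_2=o(D_1)$. The martingale functional central limit theorem now gives Theorem \ref{thm2}(i).

{\it Cases {\bf C2} and {\bf C3}.} The entry $K_{n,12}$ is again negligible, so
\[
T_n^\A=\max_k\{\hat S_{k,1}^2/K_{n,11}+\hat S_{k,2}^2/K_{n,22}\}+o_P(1).
\]
In {\bf C2}, (\ref{bridge}) and Lemma \ref{Lm6} give (ii).

In {\bf C3}, $J_{k,12}\hat h_2=O_P(A_2)=o_P(D_1)$, so $\hat S_{k,1}=S_{k,1}-J_{k,11}\hat h_1+o_P(D_1)$. At the minimizer, $\hat S_{n,1}$ is zero if $\hat w_{\A,n}$ is interior, nonnegative if it equals $w_U$, and nonpositive if it equals $w_L$. Hence $\hat w_{\A,n}$ is the point of $[w_L,w_U]$ nearest to
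\[
w+\frac{S_{n,1}}{J_{n,11}}+o_P(1)=w-\frac{\A\tilde W_\tau}{2\rho\Phi_\tau}+o_P(1).
\]
Since $R_\tau=0$, we have $W_\tau=-(1/2-\kappa)\Phi_\tau$. Also $w+\A(1/2-\kappa)/2=(2+\A)/4$. This gives (\ref{wstar}), which is a nondegenerate normal variable conditionally on $W$.

Lemma \ref{Lm6} now yields the first term in (iii). By Lemma \ref{Lm5}(a), conditionally on $(W,W')$, the limit of $\hat S_{[ns],2}/\sqrt{K_{n,22}}$ is a Brownian bridge with variance factor $1+2\rho^2y+\rho^2y^2$, where $y=(w^*-w)/w_\A$. This factor is $\sigma^2(w^*)$, which proves (iii).

{\it The tails.} The Gaussian supremum $T^o$ satisfies $\log P(T^o>x)\sim-2x$. In {\bf C3}, $\sigma^2(w^*)\ge\sigma_1^2$ on the event $\{W'_\tau\le0\}$, which has probability $1/2$. Also $T^*\ge\sigma^2(w^*)\sup_sB^o(s)^2$. The first two terms of Kolmogorov's series give (\ref{size}), and hence (iv).

In {\bf C2}, fix a small $\delta>0$, let $y>0$, and let $u'$ be the first time that $R=3$. Consider three successive events.
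\begin{enumerate}
\item $u'\le\delta$, $L_{u'}\le\delta$ and $|W_{u'}|\le C$.
\item $|W_{u'+s}-W_{u'}-2y\min(s,1-s)|\le1/2$ for $0\le s\le1$.
\item During $[u'+1,u'+1+\delta]$, $L$ reaches one and $W$ moves by at most $C$.
\end{enumerate}
For large $C$ the first has positive probability. Indeed, $R$ reaches a small positive level quickly and can then be driven to $3$ without returning to zero. The second has conditional probability at least $ce^{-2y^2}$ by the Cameron--Martin formula. On it $R$ stays above $1$ and ends below $4$, because its drift $(1/2-\kappa)/R$ is at most $1/2$ in modulus while $R\ge1$. The third has conditional probability bounded below for large $C$. This follows by comparison with the process started at $4$, since its hitting time of zero and $\tau$ can both be arbitrarily small.

On the intersection, $\tau\le1+2\delta$. At $u=u'+1/2$ we have $L_u\le\delta$ and $W_u-L_uW_\tau\ge y-C$. Given $W$, the variable $W'_u-L_uW'_\tau$ is centered normal with variance at least $(1-\delta)^2/2$. Take $y=\rho s$ and require this variable to exceed $2\sqrt{1-\rho^2}\,s$. As $s\to\infty$,
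\[
\log P\Big(T^*\ge\frac{\{(2-\rho^2)s-C\}^2}{1+2\delta}\Big)\ge-\{1+o(1)\}\frac{2(2-\rho^2)s^2}{(1-\delta)^2}.
\]
Letting $\delta\to0$ gives $\liminf x^{-1}\log P(T^*>x)\ge-2/(2-\rho^2)>-2$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Under $H_1(c)$ the conditional mean changes by $\Delta_t=cN^{-1/2}(w_\A-g_t)1\{t>[n/2]\}$, and $|\Delta_t|\le CN^{-1/2}\la_t$. By Lemma \ref{Lm2}, the log-likelihood ratio under $H_0$ is
\[
\sum\frac{e_t\Delta_t}{\la_t}-\frac12\sum\frac{\Delta_t^2}{\la_t}+o_P(1).
\]
The first sum is a linear function of $V_n-V_{[n/2]}$, and $\sum\Delta_t^2/\la_t$ converges to its limiting variance. So the alternatives are contiguous.

The predictable covariation of the first sum with $S_{k,2}/D_2$, and also with $U_k/D_2$, is $\sum_{t\le k}j_tg_t\Delta_t/D_2$. Its limit is a multiple of
\[
E\{G^{-\A/2}(w_\A-G)\}=0 .
\]
By Lemmas \ref{Lm5}(b) and \ref{Lm6}, the log-likelihood ratio is also asymptotically independent of the first coordinate of the score and, in {\bf C2} and {\bf C3}, of $(W,W')$. It is therefore asymptotically independent of $T_n^\A$. By Le Cam's third lemma (van der Vaart (1998, Theorem 6.6)), the limit of $T_n^\A$ is unchanged.

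For the score and the stabilized loss, the same lemma adds to $S_{[ns]}/\sqrt N$ a drift equal to a positive multiple of $c(s-1/2)_+I_G(w_\A,-1)^T$. After the subtraction in (\ref{bridge}), this drift is a nonzero multiple of $c$ at $s=1/2$. So the limits of $T_n$ and $\bar T_n^\A$ tend to infinity in probability as $c\to\infty$. A sequence $c_n$ that increases slowly enough has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
(i) The growth condition gives $\omega(e^{-1}/x!)=O(x^{q-1})$. By monotonicity, $\omega(u)=O(\{\log(e/u)\}^{q'-1})$ for every $q'\in(q,1)$. Define $f>0$ by
\[
f(s)^2=\int\omega(e^{-s/2}\phi(\zeta))^2\zeta^2\phi(\zeta)\,d\zeta,\qquad\text{and put}\quad F_i(x)=\int_0^xf(s)^ids .
\]
By {\bf A3}, $\log\omega$ is a 1-Lipschitz function of $\log u$. Hence $\log f$ is Lipschitz, $f(s)\asymp\omega(e^{-s/2}\phi(0))$ and $f(s)=O(s^{q'-1})$. The functions $\zeta\mapsto\omega(\la^{-1/2}\phi(\zeta))/f(\log\la)$ are even, uniformly bounded and locally equicontinuous. So (\ref{stir}) and the exponential bound on $p_\la$ give $\la v(\la)\sim f(\log\la)^2$. By the Cauchy--Schwarz inequality, $0<\la j(\la)\le\{\la v(\la)\}^{1/2}$.

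Let $w=1/2$ and $\Lambda=\log(1/\ep)$. If $x\to\infty$ and $\ep x\to0$, then (\ref{pgf}) gives $Ee^{-uX_t/x}/(2\ep x)\to1/u$ for every $u>0$. By the continuity theorem for Laplace transforms of measures, $P(\la_t\le x)\sim2\ep x$. Divide the range of $\log\la_t$ into short intervals, and note that the ranges $\log\la_t\le C$ and $\log\la_t\ge\Lambda-C$ contribute $O(\ep)$ to $E\la_t^{-1}$. For each $\delta>0$, all small $\ep$ and $i=0,1,2$, we obtain
\begin{equation}\label{logunif}
\Big|\frac1{2\ep}E\frac{f(\log\la_t)^i}{\la_t}-F_i(\Lambda)\Big|\le\delta F_i(\Lambda)+C_\delta .
\end{equation}
In particular $I_{11}\sim2\ep\Lambda$. By Lemma \ref{Lm2}(a), $I_{12}\sim\ep$, $I_{22}\sim\ep/2$, $J_{12}=o(\ep)$ and $K_{11}\ge c\ep$. The matrices $I^{-1}JK^{-1}J$ and $K^{-1}JI^{-1}J$ have the same eigenvalues, so
\[
\eff(1/2,b)\le\frac{(JI^{-1}J)_{11}}{K_{11}}=\{1+o(1)\}\frac{J_{11}^2}{I_{11}K_{11}}+o(1).
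\]
If $F_2$ is bounded, then $F_1(\Lambda)^2=o(\Lambda)$ and the right side tends to zero. Otherwise, by (\ref{logunif}), it is at most $F_1(\Lambda)^2/\{\Lambda F_2(\Lambda)\}+o(1)$.

We bound this ratio by the usual proof of Hardy's inequality. Let $\max(q,1/2)<q'<\gamma<1$. For $x\ge1$, integration by parts gives
\begin{align*}
0&\le\int_x^\infty\Big(f-\frac{\gamma F_1}s\Big)^2s^{1-2\gamma}ds\\
&=x^{-2\gamma}\{\gamma F_1(x)^2-xF_2(x)\}+\int_x^\infty\{(2\gamma-1)sF_2-\gamma^2F_1^2\}s^{-1-2\gamma}ds .
\end{align*}
All integrals converge, because $F_1^2\le sF_2=O(s^{2q'})$. The first term on the right is nonpositive, so the last integral is nonnegative for every $x$. Hence $\liminf F_1^2/(sF_2)\le(2\gamma-1)/\gamma^2$. Let $\gamma\downarrow\max(q,1/2)$.

(ii) Condition {\bf A3} holds because $0\le d\log\omega/d\log u\le1-q$. The growth condition holds because $\log(e/p_1(x))\ge cx$. By (\ref{stir}), $\la j(\la)$ and $\{\la v(\la)\}^{1/2}$ are both asymptotic to $(\frac12\log\la)^{q-1}$. With $\bar f=(\Lambda/2)^{q-1}$, (\ref{logunif}) and Lemma \ref{Lm2}(a) give
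\[
J_{11}\sim\frac{\bar fI_{11}}q,\qquad K_{11}\sim\frac{\bar f^2I_{11}}{2q-1},\qquad J_{i2}\sim\bar fI_{i2},\qquad K_{i2}\sim\bar f^2I_{i2}\quad(i=1,2).
\]
After the first coordinate is divided by $\sqrt\Lambda$, all three matrices are asymptotically diagonal. So the eigenvalues tend to $(2q-1)/q^2$ and $1$.

(iii) By Lemma \ref{Lm1}, $\psi$ is bounded and $j(\la)\asymp v(\la)\asymp1/\la$ for $\la\ge w_L$. Thus $J\ge cI$ and $K\le CJ$ as quadratic forms, which gives $JK^{-1}J\ge cI$. Now let $w\ge1/2$ and $\ep\to0$. The matrix $I$ is comparable to its diagonal, and $I_{22}\asymp\ep$. Also $I_{11}\asymp\ep$ if $w>1/2$, and $I_{11}\asymp\ep\Lambda$ if $w=1/2$. For fixed $x$, the event $\{\la_t\le x\}$ has probability $O(\ep^\nu)$ and $g_t=O(\ep)$ on it. So its contribution to $I$, $J$ and $K$ is negligible relative to $I$. Therefore $J=\{c_j+o(1)\}I$ and $K=\{c_v+o(1)\}I$ as quadratic forms, and $\eff(w,b)\to\rho^2$.
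\end{proof}

\vspace{0.5cm}
\noindent{\bf References}
\begin{description}
\item Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.
\item Barreto-Souza, W. and Chan, N. H. (2021). Nearly unstable integer-valued ARCH process and unit root testing. arXiv:2107.07963.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
\item Bolin, D. and Wallin, J. (2023). Local scale invariance and robustness of proper scoring rules. {\it Statistical Science} {\bf 38}, 140--159.
\item Donati-Martin, C., Roynette, B., Vallois, P. and Yor, M. (2008). On constants related to the choice of the local time at 0, and the corresponding It\^o measure for Bessel processes with dimension $d=2(1-\alpha)$, $0<\alpha<1$. {\it Studia Scientiarum Mathematicarum Hungarica} {\bf 45}, 207--221.
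\item Ethier, S. N. and Kurtz, T. G. (1986). {\it Markov Processes: Characterization and Convergence}. Wiley.
\item Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. {\it Journal of Time Series Analysis} {\bf 27}, 923--942.
\item Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. {\it Journal of the American Statistical Association} {\bf 104}, 1430--1439.
\item Giraitis, L. and Phillips, P. C. B. (2006). Uniform limit theory for stationary autoregression. {\it Journal of Time Series Analysis} {\bf 27}, 51--60.
\item Kang, J. and Lee, S. (2014). Minimum density power divergence estimator for Poisson autoregressive models. {\it Computational Statistics and Data Analysis} {\bf 80}, 44--56.
\item Kang, J. and Song, J. (2017). Score test for parameter change in Poisson autoregressive models. {\it Economics Letters} {\bf 160}, 33--37.
\item Kang, J. and Song, J. (2019). A robust approach for testing parameter change in Poisson autoregressive models. arXiv:1908.11466.
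\item Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.\ Mises tests. {\it Annals of Mathematical Statistics} {\bf 30}, 420--447.
\item Kim, B. and Lee, S. (2020). Robust change point test for general integer-valued time series models based on density power divergence. {\it Entropy} {\bf 22}, 493.
\item Lu, Y. (2026). Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.
\item Purkayastha, S. and Basu, A. (2020). On minimum Bregman divergence inference. arXiv:2008.06987.
\item Revuz, D. and Yor, M. (1999). {\it Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
\item Song, J. (2021). Sequential change point test in the presence of outliers: the density power divergence based approach. {\it Electronic Journal of Statistics} {\bf 15}, 3504--3550.
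\item Song, J. and Kang, J. (2019). Test for parameter change in the presence of outliers: the density power divergence based approach. arXiv:1907.00004.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Wei, C. Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. {\it Annals of Statistics} {\bf 18}, 1757--1773.
\end{description}

\end{document}
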